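\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mintitle}[1]{\smallskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{The Price of Noise in Learning Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A submodular function $f:\zo^n\to[0,1]$ can be learned to error $\eps$ from noiseless uniform examples in time $\poly(n)\cdot 2^{\poly(1/\eps)}$, whereas the best agnostic algorithms take time $n^{\poly(1/\eps)}$. We find the law that connects the two regimes. If the labels are within distance $\Delta$ of a submodular function, in $\ell_1$ or $\ell_2$, then excess error $\eps$ can be achieved in time $n^{O(1)+\tilde O(\sqrt\Delta/\eps)}\cdot 2^{\tilde O(\eps^{-4/5})}$. For $\ell_2$ and $\Delta\ge\eps$ the exponent of $n$ improves to $\tilde O(\Delta^{1/4}/\eps^{3/4})$. We prove that these exponents are optimal for statistical query algorithms, up to logarithmic factors, whenever they are at most $\eps^{-2/3}$.

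In particular, fixed polynomial time in $n$ gives error $\tilde O(\sqrt{\opt})+\eps$ and no better power of $\opt$, and the complexity of constant-factor approximation is $n^{\tilde\Theta(1/\sqrt\eps)}$. For unrestricted agnostic $\ell_2$-learning we lower the exponent of $n$ from $\tilde O(\eps^{-4/5})$, which is optimal for polynomial regression, to $\tilde O(\eps^{-3/4})$.

The algorithms rest on a sharp inequality that bounds the whole Fourier tail of a submodular function by its degree-2 coefficients. The lower bounds rest on a construction of bounded submodular functions whose fluctuations are almost entirely of high degree.
\end{abstract}

\section{Introduction}

We ask how much adversarial noise an efficient learner of submodular functions can tolerate. These functions model diminishing returns, and the study of their learnability was motivated by valuations in economics \citep{BH} and by private data release \citep{GHRU}. Data are rarely exactly submodular, so the effect of small deviations is a basic issue.

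Over the uniform distribution, \citet{FKV} found a sharp contrast between two models. Using an approximation by low-rank decision trees, they learned submodular functions from noiseless examples in time $\tilde O(n^2)\cdot 2^{\poly(1/\eps)}$. They also showed that agnostic learning takes time $n^{\Omega(\eps^{-2/3})}$, unless sparse noisy parities can be learned much faster than is known. The best current running times are $n^2\cdot 2^{\tilde O(\eps^{-4/5})}$ without noise and $n^{\tilde O(\eps^{-4/5})}$ with noise \citep{FV15}.

In the hard instances of that reduction the labels are essentially pure noise, and no submodular function predicts them usefully. It says nothing about labels that are nearly submodular. For halfspaces under the Gaussian distribution this distinction is decisive: error $O(\opt)+\eps$ is achievable in polynomial time \citep{ABL}. We determine the corresponding picture for submodular functions.

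The learner sees examples $(x,y)$ with $x$ uniform in $\zo^n$ and $y\in[0,1]$. For $p\in\{1,2\}$, let $\opt$ be the least value of $\|y-f(x)\|_p$ over submodular $f:\zo^n\to[0,1]$. A \emph{$(\Delta,\eps)$-learner} must output a hypothesis of error at most $\opt+\eps$ whenever $\opt\le\Delta$. Thus $\Delta=0$ is PAC learning and $\Delta=1$ is agnostic learning.

\subsection{Our Results}

We prove a structural inequality, derive a learning algorithm from it, and show that both are nearly optimal. In our bounds a tilde hides powers of $\log(1/\eps)$.

\mintitle{Structural results:}
A submodular function with no degree-2 Fourier coefficients is linear. Our first theorem is a quantitative form of this fact, with no dependence on $n$.

\begin{theorem}\label{th:inverse-intro}
Let $f:\zo^n\to[0,1]$ be submodular, $I\subseteq[n]$, $d\ge1$ and $\eta\in(0,1/2)$. If $\sum_{\{i,j\}\subseteq I}\hat f(\{i,j\})^2\le\eta^2$, then $f$ is within $\ell_2$-distance $O\big(\sqrt{\eta\log(d/\eta)}/d\big)$ of a function of degree at most $d$ in the variables of $I$.
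\end{theorem}

Our main technical result is that the rate $\sqrt\eta/d$ is attained, in a strong sense. Call a random variable $Z$, jointly distributed with $x$, \emph{$d$-resilient} if any $d$ coordinates of $x$ remain uniform after conditioning on $Z$.

\begin{theorem}[informal; see Theorem~\ref{th:construction}]\label{th:construction-intro}
Ignoring logarithmic factors, for all small $\eta$ and $d\le1/\eta$ there are a submodular function $f$ with range $[0,1]$ and a $d$-resilient, nearly standard Gaussian $Z$ such that $f\approx\frac12+\frac{\sqrt\eta}{d}Z+g$, where $|g|\le\eta$ and $g$ is nearly independent of $Z$.
\end{theorem}

For $d\ll\eta^{-1/2}$ the resilient term dominates. Noise much smaller than the standard deviation of $f$ then erases all information that the label carries about any $d$ variables.

\mintitle{Algorithmic applications:}
Define
\[
D_1(\Delta,\eps)=\frac{\sqrt\Delta}{\eps},\qquad
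D_2(\Delta,\eps)=\min\Big\{\frac{\sqrt\Delta}{\eps},\ \frac{\Delta^{1/4}}{\eps^{3/4}}\Big\}.
\]

\begin{theorem}\label{th:upper}
For $p\in\{1,2\}$, submodular functions have a $(\Delta,\eps)$-learner in $\ell_p$ that runs in time $n^{O(1+D_p\log(1/\eps))}\cdot2^{\tilde O(\eps^{-4/5})}$ and uses $2^{\tilde O(\eps^{-4/5})}\log n$ examples.
\end{theorem}

In $\ell_2$, a factor $2^{\Omega(\eps^{-4/5})}$ is needed even without noise \citep{FV15}. The algorithm can be implemented with statistical queries (SQ).

\mintitle{Lower bounds:}
Theorem~\ref{th:construction-intro} gives a matching unconditional bound in the SQ model.

\begin{theorem}\label{th:lower}
Let $p\in\{1,2\}$, let $\eps$ be sufficiently small, $\Delta\in(0,1]$ and $n\ge\eps^{-20}$. Let $d$ be an integer with
\[
1\le d\le \min\{D_p(\Delta,\eps),\ \eps^{-2/3}\}/\ln^7(1/\eps).
\]
Then every SQ $(\Delta,\eps)$-learner of submodular functions in $\ell_p$ has complexity at least $n^{d/10}$.
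\end{theorem}

The exponent of $n$ is thus determined, up to logarithmic factors, for all $\Delta\le\eps^{2/3}$ in $\ell_1$ and all $\Delta\le\eps^{1/3}$ in $\ell_2$. This covers the whole transition from a constant exponent to the exponent $\eps^{-2/3}$ of \citet{FKV}. For larger $\Delta$ our bounds do not match.

\begin{corollary}\label{cor:main}
The following hold for learning submodular functions; (a) and (b) hold in both norms.
\begin{enumerate}
\item[(a)] Error $O(\sqrt{\opt}\,\log(1/\eps))+\eps$ is achievable in time $\poly(n)\cdot2^{\tilde O(\eps^{-4/5})}$. For $\theta>1/2$ and any function $F$, no SQ algorithm of complexity $F(\eps)\poly(n)$ achieves error $O(\opt^\theta)+\eps$.
\item[(b)] For every constant $\gamma>0$, error $(1+\gamma)\opt+\eps$ is achievable in time $n^{\tilde O(1/\sqrt\eps)}\cdot2^{\tilde O(\eps^{-4/5})}$, and requires SQ complexity $n^{\tilde\Omega(1/\sqrt\eps)}$ for $n\ge\eps^{-20}$.
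\item[(c)] In $\ell_2$, error $\opt+\eps$ is achievable in time $n^{\tilde O(\eps^{-3/4})}\cdot2^{\tilde O(\eps^{-4/5})}$.
\end{enumerate}
\end{corollary}

Plain polynomial regression cannot give (c), since some submodular functions need degree $\Omega(\eps^{-4/5})$ \citep{FV15}. Finally, monotonicity provably helps. For monotone submodular functions in $\ell_1$, the optimal power of $\opt$ in (a) is $2/3$ (Appendix~\ref{app:monotone}).

\subsection{Related Work}

\citet{CKKL} learned submodular functions agnostically in time $n^{O(1/\eps^2)}$, using the regression algorithm of \citet{KKMS}. The idea of locating relevant variables through degree-2 coefficients is due to \citet{FKV}, who proved $\sum_{S\ni i,j}\hat f(S)^2=O(|\hat f(\{i,j\})|)$ for each pair. Summing that bound gives the $\ell_1$ norm of the degree-2 coefficients, whereas the noise level controls only their $\ell_2$ norm. To pass to $\ell_2$ we combine it with two tools of \citet{FV15}: sums of squared second derivatives, and a tail bound on first derivatives based on the boosting lemma of \citet{GV}. We also use the junta theorem and the norm-constrained regression of \citet{FV16}.

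\citet{DFTWW} stressed the importance of agnostic lower bounds for small $\opt$. They derived such bounds from approximate resilience, and showed that monotone Boolean functions can be approximately resilient, using Tribes and DNFs in the style of \citet{Tal}. \citet{DIKZ} give a related general criterion for Gaussian multi-index models. Our passage from resilience to SQ hardness follows this approach and \citet{BFJKMR}. The new difficulty is to build a resilient example that is submodular and bounded on the entire cube.

Several ingredients of that construction have precedents. Absorbing a perturbation into a concave function of $|x|$ appears in \citet{FKV}. Preservation of supermodularity under partial maximization is due to \citet{Topkis}. Our hierarchy of clusters resembles the sparse error sets of \citet{Gacs}, and we remove small biases by mixing, as in \citet{AGM}.

\section{Preliminaries}

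\mintitle{Submodularity:}
We identify $x\in\zo^n$ with a subset of $[n]$ and write $\dist$ for Hamming distance. Let $\partial_if(x)=f(x\cup\{i\})-f(x\setminus\{i\})$ and $\partial_{ij}=\partial_i\partial_j$. The function $f$ is submodular if $\partial_{ij}f\le0$ for all $i\ne j$, and supermodular if $-f$ is submodular. A \emph{square} is a two-dimensional face of the cube.

\mintitle{Fourier Analysis:}
Let $\chi_S(x)=(-1)^{|S\cap x|}$ and $\hat f(S)=\E[f\chi_S]$. The spectral norm of $f$ is $\sum_S|\hat f(S)|$. We have $\E[\partial_{ij}f]=4\hat f(\{i,j\})$ and $\E[(\partial_{ij}f)^2]=16\sum_{S\ni i,j}\hat f(S)^2$. We use the following known results.

\begin{fact}[\citealp{FV16,FV15}]\label{fact:FV}
Let $f:\zo^n\to[0,1]$ be submodular and $\kappa\in(0,1/2)$.
(a) There is a submodular $g:\zo^n\to[0,1]$ that depends on $O(\kappa^{-2}\log(1/\kappa))$ variables and has $\|f-g\|_2\le\kappa$.
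(b) $\sum_{|S|>D}\hat f(S)^2\le\kappa^2$ for some $D=O(\kappa^{-4/5}\log(1/\kappa))$ depending only on $\kappa$.
\end{fact}

\begin{fact}[hypercontractivity; {\citealp[Chapter 9]{OD}}]\label{fact:hyper}
(a) For $1<q\le2$ and any function $w$, $\big(\sum_{|S|=j}\hat w(S)^2\big)^{1/2}\le(q-1)^{-j/2}\|w\|_q$.
(b) If $P$ has degree at most $d$, then $\|P\|_2\le e^d\|P\|_1$.
\end{fact}

\begin{fact}[\citealp{Rio}]\label{fact:rio}
If $X_1,\dots,X_j$ are independent and centered with total variance $a$, then their sum can be coupled with a standard Gaussian $N$ so that $\E[(\sum_iX_i-\sqrt aN)^2]=O(\sum_i\E[X_i^4]/a)$.
\end{fact}

In particular, a Poisson variable $X$ of any mean $a$ has a coupling with $\E[(X-a-\sqrt aN)^2]=O(1)$. To see this, split $X$ into $\lceil a\rceil$ Poisson variables of mean at most 1.

\mintitle{Learning Models:}
As in \citet{KSS}, the label $y$ may be random given $x$. Norms are taken over the joint distribution, and learners must succeed with probability $2/3$. An SQ algorithm \citep{Kearns} sees no examples. It submits functions $\psi(x,y)\in[-1,1]$ and receives $\E[\psi]$ up to an adversarial error $\tau$. Its \emph{complexity} is the larger of $1/\tau$ and the number of queries. Note that $Z$ is $d$-resilient if and only if $\E[\chi_S(x)\mid Z]=0$ whenever $1\le|S|\le d$.

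\section{Approximation of Submodular Functions with Small Pairwise Coefficients}

We first bound all derivatives, outside events of small probability, by numbers with a small sum. This is a summable version of a lemma of \citet{FV15}.

\begin{lemma}\label{lem:alpha}
Let $f:\zo^m\to[0,1]$ be submodular and let $t\ge1$ be an integer. There are $\alpha_1,\dots,\alpha_m\ge0$ with $\sum_i\alpha_i\le8t$ and $\Pr[|\partial_if|>\alpha_i]\le2^{1-t}$ for all $i$.
\end{lemma}
\begin{proof}
Let $a_i$ be the least $a\ge0$ with $\Pr[\partial_if>a]\le2^{-t}$, and consider the indices with $a_i>0$. The event $E_i=\{\partial_if\ge a_i\}$ has probability more than $2^{-t}$. It is closed under taking subsets and does not depend on coordinate $i$.

Let $z$ contain each element independently with probability $1-2^{-1/t}\ge1/(2t)$. The union of $t$ independent copies of $z$ is uniform, and it lies in $E_i$ only if every copy does. Hence $\Pr[z\in E_i]\ge1/2$. Let $U=\{i\in z:a_i>0,\ z\in E_i\}$. By submodularity,
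\[
\sum_{i\in U}a_i\le\sum_{i\in U}\partial_if(z)\le f(z)-f(z\setminus U)\le1.
\]
Taking expectations gives $\sum_ia_i\le4t$. The same argument for the submodular function $f([m]\setminus x)$ gives thresholds $a_i'$ for $-\partial_if$. Put $\alpha_i=a_i+a_i'$.
\end{proof}

Write $\eta_I(f)=\big(\sum_{\{i,j\}\subseteq I}\hat f(\{i,j\})^2\big)^{1/2}$, where the sum is over pairs of distinct elements.

\begin{theorem}\label{th:inverse}
For every submodular $f:\zo^m\to[0,1]$, $I\subseteq[m]$ and integers $d,t\ge1$,
\[
\sum_{|S\cap I|>d}\hat f(S)^2\le\frac{6t\,\eta_I(f)+m^22^{-t}}{d^2}.
\]
\end{theorem}
\begin{proof}
Take $i\ne j$ with $\alpha_i\le\alpha_j$. We have $|\partial_{ij}f(x)|\le|\partial_if(x)|+|\partial_if(x\oplus e_j)|$. So $|\partial_{ij}f|\le2\sqrt{\alpha_i\alpha_j}$ except with probability $4\cdot2^{-t}$, and $|\partial_{ij}f|\le2$ always. Since $\partial_{ij}f$ has constant sign, $\E|\partial_{ij}f|=4|\hat f(\{i,j\})|$. Therefore
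\[
16\sum_{S\ni i,j}\hat f(S)^2=\E[(\partial_{ij}f)^2]\le8\sqrt{\alpha_i\alpha_j}\,|\hat f(\{i,j\})|+16\cdot2^{-t}.
\]
Sum over the pairs in $I$, and use Cauchy--Schwarz with $\sum_{i<j}\alpha_i\alpha_j\le32t^2$. This gives
\[
\sum_S\binom{|S\cap I|}{2}\hat f(S)^2\le3t\,\eta_I(f)+\tfrac12m^22^{-t}.
\]
The claim follows from $\binom{d+1}{2}\ge d^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:inverse-intro}]
Fact~\ref{fact:FV}(a) with $\kappa=\eta/d$ gives a function $g$ of $m=\poly(d/\eta)$ variables with $\eta_I(g)\le2\eta$. Apply Theorem~\ref{th:inverse} to $g$ with $t=\lceil\log_2(m^2/\eta)\rceil$.
\end{proof}

\section{Construction of Nearly Resilient Submodular Functions}

Throughout this section $m$ is sufficiently large, $L=\ln m$, and all implied constants are absolute.

\begin{theorem}[Theorem~\ref{th:construction-intro}, formal version]\label{th:construction}
Let $d,k$ be positive integers with $100dL\le k\le\sqrt m/L^2$, and put
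\[
\sigma=\frac1{4L^4\sqrt{mk}},\qquad \eta=\frac{L^2k}{m}.
\]
There are a submodular $f:\zo^m\to[0,1]$, a function $g$ with $|g|\le\eta$, and a $d$-resilient random variable $Z$ taking finitely many values in $[-2L,2L]\setminus\{0\}$, such that:
\begin{enumerate}
\item $f(x)=\frac12+\sigma Z+g(x)+\xi$, where $\|\xi\|_2\le\min\{\sigma,\eta\}/100$;
\item $\E|Z|\ge3/4$, and each of $\E[Z]$, $\E[Z^2]-1$, $\E[\sgn Z]$, $\E[gZ]$ and $\E[g\sgn Z]$ is at most $m^{-2}$ in absolute value.
\end{enumerate}
\end{theorem}

We start from the number of edges of a random $k$-uniform hypergraph that lie inside $x$. This count is supermodular and has very little low-degree structure. However, its maximum is exponential in $k$, and we can afford a range of only about $m$. Simply truncating it would destroy supermodularity.

We therefore modify the count at atypical points, in three steps. A local maximization makes it Lipschitz, and preserves supermodularity away from a bad set. A cutoff with very small second derivatives then switches the function off near the bad set. Finally, a slightly convex function of $|x|$ repairs the damage done by the cutoff. We begin with the cutoff.

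\subsection{Smooth Cutoffs}

One bump around each bad point would not give a smooth function, because too many bumps may overlap. Where they do, we cover them by a larger bump, and we repeat this at all scales. Fix $r\ge2$ and let $r_t=32^tr$.

\begin{definition}
A $0$-cluster with center $c$ is the set $\{c\}$. A $(t+1)$-cluster with center $c$ is a union of $32$ $t$-clusters whose centers are pairwise more than $r_t$ apart and lie within distance $5r_t$ of $c$.
\end{definition}

A $t$-cluster lies within distance $5(r_0+\dots+r_{t-1})<r_t/4$ of its center. So the $32$ parts of a $(t+1)$-cluster are more than $r_t/2$ apart, and a $t$-cluster has exactly $32^t$ points. Given $\mu\ge2$ points of a cluster, consider the smallest subcluster containing them, say of level $t+1$. Then $\mu\le32^{t+1}$ and two of the points lie in different parts. Hence
\begin{equation}\label{eq:spread}
\text{any $\mu\ge2$ points of a cluster include two at distance at least $\mu r/64$.}
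\end{equation}

\begin{lemma}\label{lem:cutoff}
For every $\cB\subseteq\zo^m$ there is $\phi:\zo^m\to[0,1]$ such that:
\begin{enumerate}
\item $\phi(x)=0$ if $\dist(x,\cB)\le r$;
\item $\phi(x)=1$ unless, for some $t\ge0$, $x$ is within $3r_t$ of the center of a $t$-cluster contained in $\cB$;
\item $|\partial_i\phi|=O(1/r)$ and $|\partial_{ij}\phi|=O(1/r^2)$ everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\cB_0=\cB$. Let $N_t$ be a maximal subset of $\cB_t$ with pairwise distances greater than $r_t$. Let $\cB_{t+1}$ be the set of points of the cube that have at least $32$ points of $N_t$ within distance $5r_t$. By induction, every point of $\cB_t$ is the center of a $t$-cluster contained in $\cB$. Also, $\cB_{t+1}$ is empty once $r_t\ge m$.

Fix a smooth function $\vartheta$ with values in $[0,1]$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Define
\[
\phi(x)=\prod_{t\ge0}\ \prod_{b\in N_t}\vartheta\big(\dist(x,b)/r_t\big).
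\]
Property 2 is immediate. If $\dist(x,\cB_t)\le r_t$, then $\dist(x,N_t)\le2r_t$ by maximality, so $\phi(x)=0$. The case $t=0$ is property 1.

For property 3, consider a square containing a point $x$ with $\phi(x)>0$; on other squares there is nothing to prove. Then $x\notin\cB_{t+1}$ for every $t$. So fewer than $32$ points of $N_t$ are within $5r_t$ of $x$, and the factors of all other points equal 1 on the square. Since $\dist(\cdot,b)$ is affine, a factor of level $t$ extends to the solid square with first derivatives $O(1/r_t)$ and second derivatives $O(1/r_t^2)$. By the product rule, the first derivatives of $\phi$ are $O(\sum_t1/r_t)=O(1/r)$. Its second derivatives are $O(\sum_t1/r_t^2+(\sum_t1/r_t)^2)=O(1/r^2)$.
\end{proof}

\subsection{A Bounded Version of a Hypergraph Count}

Let $R=m/k$ and $s(x)=|x|-m/2$. Note that $R\ge L^2\sqrt m$. Let $H$ be a random multiset of tuples from $[m]^k$, with independent Poisson multiplicities of mean $\nu=R(2/m)^k$. Let $C(x)$ be the number of tuples of $H$ with all entries in $x$. Then $C$ is nonnegative, monotone and supermodular. For fixed $x$, with $s=s(x)$, the variable $C(x)$ is Poisson with mean
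\begin{equation}\label{eq:lambda}
\lambda(x)=R\,(1+2s/m)^k\le Re^{2s/R}.
\end{equation}
As a function of $s$, $\lambda$ has value $R$ and derivative $2$ at $0$. For $|s|\le2R$ its first derivative is $O(1)$ and its second derivative is $O(1/R)$.

Define the bad set
\[
\cB=\{z:\ s(z)\le4R\text{ and }C(z)\ge L^3R\},
\]
and let $\phi$ be its cutoff from Lemma~\ref{lem:cutoff}, with $r=128R$. Fix a smooth $\omega$ with values in $[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\Phi(x)=\phi(x)\,\omega(s(x)/R)$. Then $|\partial_i\Phi|=O(1/R)$ and $|\partial_{ij}\Phi|=O(1/R^2)$. Let $Q$ be the convex function that equals $s^2/2$ on $[-3R,3R]$ and continues along its tangents outside. Finally, define
\begin{align*}
G(x)&=\max\big\{C(z)-4L^3|z\setminus x|\ :\ z\supseteq x,\ |z\setminus x|\le R\big\},\\
F(x)&=\Phi(x)G(x)-R-2s(x)+\frac{L^4}{R}\,Q(s(x)).
\end{align*}

\begin{lemma}\label{lem:super}
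For every $H$, the function $F$ is supermodular and $|F|\le2L^4m$.
\end{lemma}
\begin{proof}
Call $x$ \emph{regular} if $|s(x)|\le3R$ and $\dist(x,\cB)>R$. For regular $x$, every $z$ in the definition of $G(x)$ has $s(z)\le4R$ and $z\notin\cB$, so $C(z)<L^3R$. Since $z=x$ is allowed, $0\le G(x)\le L^3R$, and every maximizer has $|z\setminus x|\le R/4$. The function $\Phi$ is supported on regular points, and $0\le Q(s)\le3R|s|$. Hence $|F|\le L^3R+R+m+\frac32L^4m\le2L^4m$.

Consider a square $\{x,\ x+i,\ x+j,\ x+i+j\}$. If $\Phi$ vanishes on it, then $\partial_{ij}F\ge0$ by convexity of $Q$. Otherwise all four corners are regular, and we check two properties of $G$ on the square.

First, $G$ changes by at most $4L^3$ along each edge. Indeed, adding $i$ to a maximizer for $x$ shows $G(x+i)\ge G(x)$. A maximizer for $x+i$ is admissible for $x$, since $R/4+1\le R$, so $G(x)\ge G(x+i)-4L^3$. The other edges are the same.

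Second, $\partial_{ij}G\ge0$. Let $z$ and $z'$ be maximizers for $x+i$ and $x+j$. Each adds at most $R/4$ elements, so $z\cap z'$ is admissible for $x$ and $z\cup z'$ is admissible for $x+i+j$. The total penalty is unchanged, and $C(z\cap z')+C(z\cup z')\ge C(z)+C(z')$.

Now let $\Phi_0=\Phi(x)$ and $G_0=G(x)$, and write
\[
\Phi G=\Phi_0G+(\Phi-\Phi_0)(G-G_0)+(\Phi-\Phi_0)G_0.
\]
The first term has nonnegative second difference. The second term is $O(L^3/R)$ at each corner. The third has second difference $O(L^3R/R^2)$. Thus $\partial_{ij}(\Phi G)\ge-O(L^3/R)$. On this square $Q(s)=s^2/2$, so the last term of $F$ contributes $L^4/R$. Hence $\partial_{ij}F\ge0$.
\end{proof}

Next we show that the modifications leave typical values unchanged. The main point is that, by (\ref{eq:spread}), the points of a cluster are bad almost independently.

\begin{lemma}\label{lem:typical}
Fix $x$ with $|s(x)|\le R$. With probability at least $1-2e^{-L^2}$ over $H$, we have $G(x)=C(x)$ and $\Phi(x)=1$.
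\end{lemma}
\begin{proof}
Let $z\supseteq x$ with $|z\setminus x|=j$, where $1\le j\le R$. Then $C(z)-C(x)$ is Poisson with mean $O(j)$. By the exponential moment bound, it exceeds $4L^3j$ with probability at most $e^{O(j)-4L^3j}$. There are at most $m^j$ such sets $z$. Summing over $j$ gives $\Pr[G(x)\ne C(x)]\le e^{-L^2}$.

Now fix a cluster $\Gamma$ of $M$ points, all with $s\le4R$. For a tuple $T$, let $\mu(T)$ be the number of points of $\Gamma$ that contain all its entries. Then
\begin{equation}\label{eq:mgf}
\ln\E\exp\Big(\sum_{z\in\Gamma}C(z)\Big)=\nu\sum_T\big(e^{\mu(T)}-1\big).
\end{equation}
Tuples with $\mu(T)=1$ contribute at most $2\sum_{z\in\Gamma}\lambda(z)=O(MR)$.

By (\ref{eq:spread}), a tuple with $\mu(T)\ge2$ lies in $z\cap z'$ for some $z,z'\in\Gamma$ at distance $w\ge2R\mu(T)$. For any pair at distance $w$ we have $s(z\cap z')\le4R-w/2$, so $\lambda(z\cap z')\le Re^{8-w/R}$ by (\ref{eq:lambda}). These tuples therefore contribute at most
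\[
\sum_{z\ne z'}\lambda(z\cap z')\,e^{\dist(z,z')/(2R)}\le e^8R\sum_{z\ne z'}e^{-\dist(z,z')/(2R)}.
\]
Applying (\ref{eq:spread}) to $z$ and its $j$ nearest neighbors in $\Gamma$ shows that the $j$-th of them is at distance at least $jR$ from $z$. So the last sum is at most $M\sum_{j\ge1}e^{-j/2}$. Hence (\ref{eq:mgf}) is $O(MR)$, and Markov's inequality gives
\[
\Pr[\Gamma\subseteq\cB]\le\exp\big(-MR\,(L^3-O(1))\big).
\]

It remains to count the $t$-clusters centered within $3r_t$ of $x$. Here $M=32^t$, and $t=O(L)$ because clusters of level $t\ge1$ exist only if $r_{t-1}<m$. Choose the centers from the top down. There are $32^{t-j}$ centers of level $j$, each with at most $(m+1)^{5r_j}$ choices. The number of clusters is therefore at most $(m+1)^{5(t+1)Mr}=\exp(O(MRL^2))$. A union bound and Lemma~\ref{lem:cutoff} give $\Pr[\phi(x)\ne1]\le\sum_t\exp(-32^tRL^3/2)\le e^{-L^2}$. Finally, $\omega(s(x)/R)=1$.
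\end{proof}

\subsection{The Resilient Variable}

\begin{proof}[Proof of Theorem~\ref{th:construction}]
We standardize $C(x)$, show that the result is almost resilient, and then correct it.

\mintitle{Standardization.}
For each $a$, fix a coupling of a Poisson variable of mean $a$ with a standard Gaussian, as after Fact~\ref{fact:rio}. Given $H$ and $x$, draw $N$ from the coupling for $a=\lambda(x)$, conditioned on the Poisson variable being $C(x)$. For every fixed $x$, averaging over $H$, the variable $N$ is standard Gaussian. Let $[N]$ be $N$ clipped to $[-L,L]$ and rounded to the nearest odd multiple of $m^{-3}$. It takes at most $m^4$ values, and $\|N-[N]\|_2\le2m^{-3}$.

Put $g_0(x)=\lambda(x)-R-2s+L^4s^2/(2R)$ if $|s|\le L\sqrt m$, and $g_0(x)=0$ otherwise. This depends only on $|x|$, and Taylor's theorem gives $|g_0|\le L^6k$. By Hoeffding's inequality and Lemma~\ref{lem:typical}, with probability $1-O(e^{-L^2})$ over $H$ and $x$ we have $|s|\le L\sqrt m$ and
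\[
F-g_0-\sqrt R\,[N]=\big(C-\lambda-\sqrt\lambda N\big)+\big(\sqrt\lambda-\sqrt R\big)N+\sqrt R\,\big(N-[N]\big).
\]
On this event $|\sqrt\lambda-\sqrt R|=O(|s|/\sqrt R)=O(L\sqrt k)$. Off it, the left side is at most $\poly(m)$ in absolute value. Hence
\begin{equation}\label{eq:close}
\E_{H,x,N}\big[(F-g_0-\sqrt R\,[N])^2\big]=O(L^2k).
\end{equation}

\mintitle{Approximate resilience.}
Let $p_a(x)=\Pr[\,[N]=a\mid H,x]$. Its mean $q_a=\E_H[p_a(x)]$ does not depend on $x$. The variables $p_a(x)$ and $p_a(x')$ lie in $[0,1]$ and are independent given $C(x\cap x')$. Any $[0,1]$-valued function of $C(x\cap x')$ has variance at most $\Pr[C(x\cap x')\ne0]$. So their covariance is at most $\min\{1,\lambda(x\cap x')\}$ in absolute value. For independent uniform $x,x'$ we have $|x\cap x'|\le m/3$ except with probability $e^{-m/72}$. Thus for every fixed $v:\zo^m\to[-1,1]$,
\[
\E_H\Big[\big(\E_x[(p_a(x)-q_a)v(x)]\big)^2\Big]\le m(2/3)^k+e^{-m/72}\le m^{2-40d}.
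\]
Let $v$ range over the parities $\chi_S$ with $1\le|S|\le d$ and the indicators of the $m+1$ layers of the cube. There are at most $3m^{4+d}$ pairs $(a,v)$, so the sum in (\ref{eq:bias}) below has expectation at most $3m^{-14}$. By Markov's inequality we can fix $H$ for which (\ref{eq:close}) holds, with a larger constant, and
\begin{equation}\label{eq:bias}
\sum_{a,v}\big|\E_x[(p_a(x)-q_a)v(x)]\big|\le m^{-13}.
\end{equation}

\mintitle{Correction.}
Let $w_a$ be the part of $p_a$ of degrees $1,\dots,d$, let $\delta_a$ be its spectral norm, and let $\delta=\sum_a\delta_a\le m^{-13}$. Define $Z$ by
\[
\Pr[Z=a\mid x]=\frac{p_a(x)-w_a(x)+\delta_a}{1+\delta}.
\]
These numbers are nonnegative, and they sum to 1 because $\sum_aw_a=0$. As functions of $x$ they have no terms of degrees $1,\dots,d$, so $Z$ is $d$-resilient. For each $x$, the laws of $Z$ and $[N]$ are within total variation distance $2\delta$. Hence $\|F-g_0-\sqrt RZ\|_2=O(L\sqrt k)$.

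Set $f=\frac12-F/(4L^4m)$ and $g=-g_0/(4L^4m)$, and replace $Z$ by $-Z$. By Lemma~\ref{lem:super}, $f$ is submodular with range $[0,1]$. We have $|g|\le\eta$ and $\|\xi\|_2=O(\sqrt k/(L^3m))$. Therefore $\|\xi\|_2/\eta=o(1)$ and $\|\xi\|_2/\sigma=O(Lk/\sqrt m)=o(1)$, which proves item 1.

By (\ref{eq:bias}) for the layers, the law of $(Z,|x|)$ is within total variation distance $3m^{-13}$ of the law in which $Z$ is a rounded Gaussian independent of $|x|$. A rounded Gaussian is symmetric, has second moment $1\pm O(m^{-3})$, and has first absolute moment above $0.79$. Since $g$ depends only on $|x|$, item 2 follows.
\end{proof}

\section{Applications}

\subsection{Learning with Noise}

The algorithm first selects the variables that are visible in pairwise correlations. It then runs a regression that allows high degree in those variables and degree $d$ in the others. Noise can hide many relevant variables, but by Theorem~\ref{th:inverse} their high-degree contribution is small.

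We may assume that $\eps$ is below a small constant. Let $\kappa=\eps^4$, and let $m$ be the junta size in Fact~\ref{fact:FV}(a) for accuracy $\kappa$. Let $D\ge2$ be the degree in Fact~\ref{fact:FV}(b) for accuracy $\eps/10$. Put
\[
t=\lceil\log_2(2m^2/\kappa)\rceil=O(\log(1/\eps)),\qquad\tau=\kappa/(3m),\qquad\Lambda=(m+1)^{D/2}.
\]
Given an integer $d$, the algorithm has two steps.
\begin{enumerate}
\item Estimate every $\E[y\chi_{\{i,j\}}]$ to within $\tau$. Let $J$ be the union of the pairs whose estimate is at least $2\tau$ in absolute value.
\item Let $\cS=\{S:|S|\le D,\ |S\setminus J|\le d\}$. Among linear combinations of $\{\chi_S:S\in\cS\}$ with spectral norm at most $\Lambda$, find $h$ that minimizes $\E|y-h|^p$ to within $(\eps/10)^2$.
\end{enumerate}

By Parseval's identity $|J|\le2/\tau^2$, so $|\cS|\le(|J|+1)^D(n+1)^{\min\{d,D\}}$. Step 2 is a convex program over an $\ell_1$ ball. By the standard Rademacher bound \citep[Chapter 26]{SSBD}, $\poly(\Lambda/\eps)\log(2|\cS|)$ examples suffice for it. The algorithm therefore takes time $n^{O(d+1)}\cdot2^{\tilde O(\eps^{-4/5})}$ and uses $2^{\tilde O(\eps^{-4/5})}\log n$ examples. In the SQ model, step 2 can be done by projected subgradient descent, with one query of tolerance $\poly(\eps/\Lambda)$ for each coordinate of each subgradient.

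\begin{theorem}\label{th:alg}
For $d\ge2$, with probability at least $2/3$ the output satisfies
\begin{align}
\|y-h\|_p&\le\opt+4t\sqrt{\opt}/d+\eps/2&&\text{for }p\in\{1,2\},\label{eq:alg1}\\
\|y-h\|_2&\le\opt+5\,(t^2\,\opt/d^4)^{1/3}+\eps/2&&\text{for }p=2.\label{eq:alg2}
\end{align}
\end{theorem}
\begin{proof}
Assume that both steps succeed. Apply Fact~\ref{fact:FV}(a) to an optimal function. This gives a submodular $g$ depending on a set $K$ of at most $m$ variables, with $\beta:=\|y-g\|_p\le\opt+\kappa$. Let $\Pi$ be the orthogonal projection onto the span of $\{\chi_S:S\in\cS,\ S\subseteq K\}$. This space has dimension at most $\Lambda^2$, so both $\Pi g$ and $\Pi y$ are feasible in step 2. The error of $h$ exceeds the error of either one by at most $\eps/10$.

Let $I=K\setminus J$, $w(x)=\E[y\mid x]-g(x)$ and $u=\eta_I(w)$. Every pair in $I$ has $|\E[y\chi_{\{i,j\}}]|\le3\tau$, so $\eta_I(g)\le u+\kappa$. Theorem~\ref{th:inverse} and the choice of $D$ give
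\begin{equation}\label{eq:proj}
\|g-\Pi g\|_2\le\frac{\sqrt{6t(u+\kappa)+\kappa}}{d}+\frac\eps{10}\le\frac{\sqrt{6tu}}{d}+\frac\eps5.
\end{equation}

If $p=2$, then $u\le\beta$. If $p=1$, apply Fact~\ref{fact:hyper}(a) with $q=1+1/t$. Since $|w|\le1$, $\|w\|_1\le\beta$ and $\kappa\ge2^{-t}$, we get
\[
u\le t\,(\opt+\kappa)^{t/(t+1)}\le2t\,(\opt+\kappa).
\]
In both cases, $\|y-\Pi g\|_p\le\beta+\|g-\Pi g\|_2$ and (\ref{eq:proj}) yield (\ref{eq:alg1}).

For (\ref{eq:alg2}) we use that the noise spent on hiding variables has low degree, so the regression fits it. Since $d,D\ge2$, we have $\|\Pi(y-g)\|_2\ge u$. We may assume $\beta>0$. With $a=\sqrt{6t}/d$,
\[
\|y-\Pi y\|_2\le\sqrt{\beta^2-u^2}+\|g-\Pi g\|_2\le\beta+\Big(a\sqrt u-\frac{u^2}{2\beta}\Big)+\frac\eps5.
\]
The bracket is positive only if $u^{3/2}<2a\beta$. It is therefore at most $a(2a\beta)^{1/3}\le5(t^2\beta/d^4)^{1/3}$. Since $\beta^{1/3}\le\opt^{1/3}+\eps^{4/3}$, this gives (\ref{eq:alg2}).
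\end{proof}

Theorem~\ref{th:upper} follows by taking the least $d\ge2$ for which the middle term of (\ref{eq:alg1}) or (\ref{eq:alg2}), with $\Delta$ in place of $\opt$, is at most $\eps/2$.

\subsection{Approximation Guarantees}

The algorithm does not need to know $\opt$. Taking $d=2$ in (\ref{eq:alg1}) gives the upper bound in Corollary~\ref{cor:main}(a). For (b), use $4t\sqrt{\opt}/d\le\gamma\,\opt+4t^2/(\gamma d^2)$ with $d=2+\lceil3t/\sqrt{\gamma\eps}\rceil$. Part (c) is Theorem~\ref{th:upper} with $\Delta=1$.

\section{Lower Bounds}

A resilient label on a hidden set of variables cannot be predicted better than by a constant. We use the following form of this standard fact, proved in Appendix~\ref{app:sq}. To \emph{embed} a distribution of $(x,y)$ with $x\in\zo^m$, place $x$ on some $m$ of the $n$ coordinates and fill the others with independent uniform bits. Write $\mathrm{const}(y)=\min_c\|y-c\|_p$.

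\begin{lemma}\label{lem:sq}
Let $m$ be sufficiently large and $n\ge m^4$. Let $x$ be uniform in $\zo^m$, and let $y$ be $d$-resilient, $d\ge1$, with finitely many values in $[0,1]$. For every SQ algorithm of complexity at most $n^{d/10}$ there are an embedding and a valid oracle for which, with probability at least $1/2$, the output satisfies $\|y-h\|_p\ge\mathrm{const}(y)-n^{-1/20}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $L_0=\ln(1/\eps)$ and $k=\lceil200dL_0\rceil$, so $k\le\eps^{-2/3}$. Let $m$ be the largest integer for which the number $\sigma$ of Theorem~\ref{th:construction} is at least $20\eps$. For small $\eps$ we have
\[
\eps^{-1}\le m\le\eps^{-2},\qquad L_0\le L\le2L_0,\qquad 20\eps\le\sigma\le21\eps,\qquad m=\Theta\big(1/(\eps^2kL_0^8)\big).
\]
Thus $k\ge100dL$ and $k^2L^4/m=O(\eps^2d^3L_0^{15})=o(1)$, so Theorem~\ref{th:construction} applies. It gives $f,g,Z$ with $\eta=O(\eps^2d^2L_0^{12})$. The assumption on $d$ now yields
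\begin{equation}\label{eq:eta}
\eta=O\big(\min\{\Delta,\eps^{2/3}\}/L_0^2\big),\qquad\text{and, if }p=2,\quad\eta=O\big(\sqrt{\Delta\eps}/L_0^2\big).
\end{equation}

We have $n\ge m^4$ and $n^{-1/20}\le\eps$. By Lemma~\ref{lem:sq}, it suffices to find a label $y\in[0,1]$ that is a function of $Z$ and satisfies
\[
\|y-f\|_p\le\Delta\qquad\text{and}\qquad\mathrm{const}(y)>\|y-f\|_p+2\eps.
\]
Note that $m^{-2}\le\eps^2$. There are three cases.
\begin{enumerate}
\item \textbf{$\eta\le\eps/2$.} Take $y=\frac12+\sigma Z$. Then $\|y-f\|_p\le2\eta\le\min\{\Delta,\eps\}$. For $|c|\le2L$ we have $\E|Z-c|\ge\E[(Z-c)\sgn Z]\ge1/2$. So $\mathrm{const}(y)\ge10\eps$ in both norms.

\item \textbf{$\eta>\eps/2$ and $p=1$.} Take $y=\frac12+b\sgn Z$ with $b=\eta+2L\sigma$. Then $b=O(L_0\eta)$, so $b\le\min\{\Delta,1/2\}$ by (\ref{eq:eta}). Since $|\sigma Z+g|\le b$,
\[
\|y-f\|_1\le\E\big[b-\sigma|Z|-g\sgn Z\big]+\|\xi\|_1\le b-0.7\sigma\le b-14\eps.
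\]
Testing against $\sgn Z$ as before gives $\mathrm{const}(y)\ge b-m^{-2}$.

\item \textbf{$\eta>\eps/2$ and $p=2$.} Take $y=\frac12+(b+\sigma)Z$ with $b=\eta^2/\eps$. By (\ref{eq:eta}), $b=o(\Delta)$, $\eps=o(\Delta)$ and $b=o(\eps^{1/3})$. In particular $y\in[0,1]$. We have
\[
\|bZ-g\|_2^2\le b^2+3bm^{-2}+\eta^2\le(b+\eps)^2,
\]
so $\|y-f\|_2\le b+2\eps\le\Delta$. On the other hand, $\mathrm{const}(y)=(b+\sigma)\sqrt{\Var[Z]}\ge b+19\eps$. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of the lower bounds in Corollary~\ref{cor:main}]
For (a), suppose that an algorithm achieves error $A\cdot\opt^\theta+\eps$. We may assume $A\ge1$ and $\theta\le1$. It is then a $(\Delta,2\eps)$-learner for $\Delta=(\eps/A)^{1/\theta}$, and $D_p(\Delta,2\eps)=\Omega(\eps^{-1+1/(2\theta)})$. So Theorem~\ref{th:lower} applies with arbitrarily large $d$ once $\eps$ is small enough. Fix such an $\eps$ and let $n\to\infty$.

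For (b), an algorithm with error $(1+\gamma)\opt+\eps$ is an $(\eps/\gamma,2\eps)$-learner, and $D_p(\eps/\gamma,2\eps)=\Theta(\eps^{-1/2})$.
\end{proof}

\appendix

\section{Learning Monotone Submodular Functions}\label{app:monotone}

In this appendix $p=1$, and $\opt$ is the distance to the class of monotone submodular functions with range $[0,1]$.

\begin{theorem}
Error $O(\opt^{2/3}\log(1/\eps))+\eps$ is achievable in time $\poly(n)\cdot2^{\tilde O(\eps^{-4/5})}$. For $\theta>2/3$ and any function $F$, no SQ algorithm of complexity $F(\eps)\poly(n)$ achieves error $O(\opt^\theta)+\eps$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Run the algorithm of Section~5 with $d=0$, using singletons instead of pairs in step 1. Define $g,K,I$ as in the proof of Theorem~\ref{th:alg}. We may take $g$ to be the conditional expectation of the optimal function given $x_K$. This is monotone and submodular, and it is the closest function of $x_K$ in $\ell_2$.

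Let $v_i=\E[\partial_ig]=2|\hat g(\{i\})|$. As before, Fact~\ref{fact:hyper}(a) gives $(\sum_{i\in I}v_i^2)^{1/2}\le v$, where $v=6\sqrt t\,(\opt+\kappa)$. Take $\alpha_i$ from Lemma~\ref{lem:alpha}. Let $I_1=\{i\in I:\alpha_i>v^{2/3}\}$ and $I_2=I\setminus I_1$.

Since $\partial_ig\ge0$, averaging $g$ over the variables of $I_1$ changes it in $\ell_1$ by at most
\[
\sum_{i\in I_1}v_i\le v\sqrt{|I_1|}\le\sqrt{8t}\,v^{2/3}.
\]
Averaging over $I_2$ changes it in squared $\ell_2$ norm by at most
\[
\sum_{i\in I_2}\E[(\partial_ig)^2]\le\sum_{i\in I_2}\alpha_iv_i+\kappa\le\sqrt{8t}\,v^{4/3}+\kappa.
\]
Averaging is a contraction, so the average of $g$ over $I$ is within $O(\sqrt t\,v^{2/3})+\sqrt\kappa$ of $g$ in $\ell_1$. This average is within $\eps/10$ of $\Pi g$, which is feasible in step 2.
\end{proof}

\begin{proof}[Proof of the lower bound]
We adapt the Tribes example of \citet{DFTWW}. Fix $d$, let $k$ be large, and take $M=2^k$ disjoint blocks of $k$ variables. Let $X$ be the number of all-zero blocks. Then $f=1-X/M$ is monotone and submodular. For $0\le a\le k$, let $p_a$ be the indicator of $\min\{X,k\}=a$, and let $w_a$ be its part of degrees $1,\dots,d$.

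Expand $p_a$ in products of the standardized indicators of all-zero blocks. Distinct products have disjoint Fourier supports. Every squared Fourier coefficient of one standardized indicator is at most $2/M$. So each nonempty product has weight at most $2k^d/M$ on degrees up to $d$, and $\|w_a\|_2^2\le2k^d/M$.

Put $\delta=e^d\sqrt{2k^d/M}$. By Fact~\ref{fact:hyper}(b), $|\E[w_aP]|\le\delta\|P\|_1$ for all $P$ of degree at most $d$. For $a\ge1$, the Hahn--Banach theorem gives $u_a$ with $|u_a|\le\delta$ whose part of degree at most $d$ is $w_a$. Set $u_0=-\sum_{a\ge1}u_a$ and define
\[
\Pr[Z=a\mid x]=\frac{p_a(x)-u_a(x)+k\delta}{1+k(k+1)\delta}.
\]
Then $Z$ is $d$-resilient and equals $\min\{X,k\}$ except with probability $O(k^2\delta)$.

Let $y=1-Z/M$. Since $\E[(X-k)_+]\le\E\binom{X}{k+1}\le1/(k+1)!$, we get $\opt\le M^{-3/2+o(1)}$ as $k\to\infty$. Both $\Pr[Z=0]$ and $\Pr[Z=1]$ tend to $1/e$, so $\mathrm{const}(y)\ge0.3/M$. For $\eps=0.1/M$ and large $k$, the promised error $O(\opt^\theta)+\eps$ is below $0.2/M$. By Lemma~\ref{lem:sq}, achieving it requires complexity more than $n^{d/10}$ for all large $n$. Since $d$ is arbitrary, the claim follows.
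\end{proof}

\section{Proof of Lemma~\ref{lem:sq}}\label{app:sq}

Choose the embedding by a uniformly random injection $\pi:[m]\to[n]$, and write $\E_\pi$ for expectation under the embedded distribution. Write $\E_0$ for expectation when $y$ has the same law but is independent of the $n$ input bits. Let $c_S(y)=\E[\chi_S(x)\mid y]$. For a query $\psi$, put $\psi_y=\psi(\cdot,y)$. By resilience,
\[
\E_\pi[\psi]-\E_0[\psi]=\E_y\sum_{S\subseteq[m],\,|S|>d}c_S(y)\,\widehat{\psi_y}(\pi(S)).
\]
Here $|c_S|\le1$, and $\pi(S)$ is a uniformly random set of size $|S|$. By Parseval's identity, the average over $\pi$ of the absolute difference is at most
\[
\sum_{j>d}\binom mj\binom nj^{-1/2}\le\sum_{j>d}\Big(\frac{m^2}{n}\Big)^{j/2}\le n^{-d/4}.
\]
So the difference exceeds $n^{-d/10}$ with probability at most $n^{-3d/20}$.

Let the oracle answer $\E_0[\psi]$ whenever this is valid, and answer exactly otherwise. Fix the coins of the algorithm and consider its run with all answers equal to $\E_0[\psi]$. This run does not depend on $\pi$. We may clip its output $h$ to $[0,1]$ and treat $|y-h|^p$ as one more query. With probability at least $1-2n^{-d/20}\ge1/2$ over $\pi$, all these queries have difference at most $n^{-d/10}$. In that case the real run is the same, and
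\[
\E_\pi|y-h|^p\ge\E_0|y-h|^p-n^{-d/10}\ge\mathrm{const}(y)^p-n^{-d/10}.
\]
Taking $p$-th roots and averaging over the coins gives an injection $\pi$ with the required property. \qed

\end{document}
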